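# On the Complexity of Recognizing IIS-hypergraphs and on Rank Facets of the Feasible Subsystem Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The irreducible infeasible subsystems (IISs) of a linear inequality system are the edges of its IIS-hypergraph. Amaldi, Pfetsch and Trotter showed that recognizing these hypergraphs is at least as hard as the Steinitz problem for polytopes, and they left the converse open. We determine the complexity of recognition for real and for real algebraic coefficients. It is polynomial-time equivalent to deciding real sentences $\exists x\,\forall y\,\varphi(x,y)$ that are linear in $y$. The lower bound holds for bounded edge sizes and degrees, and also for rational coefficients. In particular, recognition is $\Sigma_2^p$-hard, and it does not reduce to the real Steinitz problem unless $\Sigma_2^p\subseteq\exists\mathbb R$. We also extend the same authors' theorem on antiweb facets of the feasible subsystem polytope, for systems with no trivially infeasible inequality. Its closedness hypothesis is unnecessary, and the antiweb facets with at least three variables belong to a larger family given by subsystems in general position.

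**Key words.** Infeasible linear systems – IIS-hypergraphs – Steinitz problem – theory of the reals – vertex-facet incidences – rank facets

## 1 Introduction

This paper concerns the combinatorial structure behind the following problem.

**MAX FS:** *Retain as many inequalities of an infeasible system $\Sigma:\{Ax\le b\}$ as possible, subject to their having a common solution.*

The obstructions are the inclusion-minimal infeasible subsystems, or IISs. They form the edges of the *IIS-hypergraph* of $\Sigma$, and MAX FS asks for a largest node set containing no edge. Ryan [17] initiated the study of these hypergraphs. Amaldi, Pfetsch and Trotter [2] proved two theorems about them that are our starting point.

The first [2, Theorem 6] reduces the Steinitz problem, which asks whether a given lattice is the face lattice of a polytope, to the recognition of IIS-hypergraphs. By the universality theorems of Mnëv [12] and Richter-Gebert [16], recognition is therefore hard for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals. This is the best lower bound we know of. The reverse reduction is left open in [2], where the difficulty is traced to unbounded polyhedra (see also [8]). Related realizability questions for matroids and for nerves of convex sets are treated in [10, 20], and [18] surveys the area.

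We show that recognition over the reals is complete for a class with one more quantifier alternation. It is polynomial-time equivalent to the following problem.

**∃∀-LIN:** *Decide a sentence $\exists x\in\mathbb R^n\ \forall y\in\mathbb R^p\ \varphi(x,y)$, where $\varphi$ is a Boolean combination of inequalities $f_0(x)+f_1(x)y_1+\dots+f_p(x)y_p\ge0$, and the $f_i$ are expressions built from $0,1,x_1,\dots,x_n$ with $+,-,\cdot$.*

The case $p=0$ is the existential theory of the reals. Replacing Boolean variables by sign tests shows that ∃∀-LIN is also hard for $\Sigma_2^p$, the second level of the polynomial hierarchy [21]. So the reverse reduction sought in [2] would imply $\Sigma_2^p\subseteq\exists\mathbb R$.

The closest earlier result involving a universal quantifier is due to Khachiyan, Boros, Borys, Elbassioni and Gurvich [9]: it is coNP-complete to decide whether a list of IISs of a *given* system is complete. In the recognition problem no coefficients are given, so a realization might avoid an unwanted IIS by choosing different ones. Our main task is to exclude this with only polynomially many edges.

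The second theorem [2, Theorem 8] concerns the convex hull of the feasible subsystems, whose study began with Parker [15]. It characterizes the facets arising from Laurent's generalized antiwebs [11], in terms of a closedness condition that refers to the whole system. We show that this condition always holds. This follows from a criterion that also produces rank facets of every possible size and right-hand side, for three or more variables.

Section 2 provides two tools for controlling IISs. Section 3 settles the recognition problem and applies the result to vertex-facet incidences. Section 4, which is independent of Section 3, treats rank facets. The appendix proves a normal form for ∃∀-LIN.

We write $a^i$ for row $i$ of $A$ and $A_S$ for the submatrix with rows in $S$, and we identify inequalities with their indices. "Bounded", said of a count, means bounded by an absolute constant. Reductions are polynomial-time many-one reductions.

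## 2 Irreducible Infeasible Subsystems

By the Farkas Lemma, a subsystem is infeasible exactly when it contains the support of a *certificate*, that is, of a vector $y\ge0$ with $yA=0$ and $yb<0$. We use the following classical facts.

**Theorem 1 (Motzkin [13], Fan [6], Gleeson and Ryan [7]).** *A set $S$ is an IIS if and only if $\operatorname{rank}A_S=|S|-1$ and $S$ is the support of a certificate. The IISs correspond bijectively, by taking supports, to the vertices of the alternative polyhedron $\{y\ge0\mid yA=0,\ yb=-1\}$.*

Thus the certificate of an IIS is unique up to scaling, and the rows of any proper subset of an IIS are linearly independent.

### 2.1 Forcing proportional certificates

Our first tool extracts numerical information from the hypergraph alone.

**Lemma 1.** *Let $C_1,C_2,D_1,D_2$ be disjoint nonempty sets of inequalities. Suppose that the IISs contained in their union are exactly the four sets $C_i\cup D_j$. Then the certificates of $C_1\cup D_1$ and $C_1\cup D_2$ are proportional on $C_1$.*

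*Proof.* Let $P$ be the alternative polyhedron of the union, and let $v^{ij}$ be its vertex with support $C_i\cup D_j$. The face on which the coordinates in $C_2$ vanish has only the vertices $v^{11}$ and $v^{12}$. The vertices and bounded edges of a pointed polyhedron form a connected graph, so these two vertices are adjacent. By symmetry, $v^{11},v^{12},v^{22},v^{21}$ is a cycle. The midpoints of its diagonals are strictly positive, so no proper face of $P$ contains a diagonal. In particular, the diagonals are not edges.

We claim that $\dim P=2$. Choose a linear function with positive coefficients and distinct values at the four vertices. By symmetry, assume its largest value among them is at $v^{11}$. It decreases along the two bounded edges leaving $v^{11}$. It increases along all unbounded ones, because $P$ lies in the nonnegative orthant. The vertices of a polytope that lie in an open halfspace induce a connected subgraph. Applied to the vertex figure at $v^{11}$, this shows that the two bounded edges lie in a common 2-face. That face contains $v^{12}$ and $v^{21}$, so it is $P$.

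Hence there is a nontrivial affine dependency $\sum\lambda_{ij}v^{ij}=0$. No three vertices are collinear, so all $\lambda_{ij}$ are nonzero. On $C_1$ the dependency reads $\lambda_{11}v^{11}+\lambda_{12}v^{12}=0$. □

### 2.2 Suppressing IISs

The second tool removes unwanted IISs, possibly exponentially many, at the cost of a few new ones.

Let $\Gamma$ be a graph on a set $J$. Introduce a new node $(j,k)$ for every ordered pair of adjacent nodes. The *block* of $j\in J$ is
$$\hat\jmath=\{j\}\cup\{(j,k)\mid k\text{ is adjacent to }j\}.$$
For $Q\subseteq J$, let $\hat Q$ be the union of the blocks of its members.

**Definition 1.** *Let $\mathcal E$ be a clutter of nonempty stable sets of $\Gamma$. The clutter $H(\Gamma,\mathcal E)$ has node set $\hat J$. Its edges are the sets $\hat E$ for $E\in\mathcal E$, and the pairs $\{(j,k),(k,j)\}$.*

If $Q$ is stable, the edges contained in $\hat Q$ are precisely the sets $\hat E$ with $E\in\mathcal E$ and $E\subseteq Q$.

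**Lemma 2.** *Let $\{a^jx\le b_j\mid j\in J\}$ be a rational system, and let $\mathcal E$ consist of those of its IISs that are stable in $\Gamma$. Then the edges of $H(\Gamma,\mathcal E)$ are the IISs of a rational system.*

*Proof.* Choose a solution $x^Q$ of every feasible subsystem $Q$, and a positive integer $M$ exceeding all numbers $a^jx^Q-b_j$. For each edge $\{j,k\}$ of $\Gamma$, introduce a variable $t_{jk}$ and let $t_{kj}$ abbreviate $2M-t_{jk}$. Assign inequalities to the nodes as follows:
$$j:\quad a^jx-\sum_k t_{jk}\le b_j,\qquad\qquad (j,k):\quad t_{jk}\le0. \tag{1}$$
The pairs $\{(j,k),(k,j)\}$ are infeasible. The inequalities of $\hat\jmath$ imply $a^jx\le b_j$, so each $\hat E$ is infeasible too.

Now let $T\subseteq\hat J$ contain no edge. Then $Q=\{j\mid\hat\jmath\subseteq T\}$ is stable and contains no member of $\mathcal E$, so it is feasible. Put $x=x^Q$. Let $t_{jk}$ be $0$ if $(j,k)\in T$, let it be $2M$ if $(k,j)\in T$, and let it be $M$ otherwise. This satisfies the inequalities $(j,k)\in T$ and $j\in Q$. If $j\in T\cap J$ is not in $Q$, then some $(j,k)$ is missing from $T$. Hence $\sum_k t_{jk}\ge M$, and inequality $j$ holds as well. □

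## 3 IIS-hypergraphs

Let $K$ be $\mathbb Q$, $\mathbb R$, or the field $\mathbb A$ of real algebraic numbers. Following [2], a hypergraph is an *IIS-hypergraph over $K$* if it is isomorphic to the IIS-hypergraph of an infeasible system with coefficients in $K$, in any number of variables.

**IIS-hypergraph Recognition over $K$:** *Decide whether a hypergraph, given by its nodes and its list of edges, has this property.*

We first translate a sentence into conditions on a vector configuration. We then enforce these conditions with the tools of Section 2.

### 3.1 From sentences to vector configurations

**Definition 2.** *A* complementarity system *consists of:*

- *positive* parameters*, one of which is the constant $1$, and* relations *of the forms $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$ among them;*
- *nonnegative* unknowns*, and homogeneous linear* equations *in them, whose nonzero coefficients are parameters or their negatives;*
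- *a set of disjoint* complementary pairs *of unknowns.*

*A positive assignment of the parameters is* good *if it satisfies the relations, and the equations have no nonzero nonnegative solution that vanishes on at least one member of each pair.*

**Lemma 3.** *From an instance $\Phi$ of ∃∀-LIN one can compute in polynomial time a complementarity system with boundedly many terms per equation. It has a rational good assignment if $\Phi$ is true, and no real good assignment if $\Phi$ is false.*

The proof is in the appendix. To obtain bounded edge sizes, we spread this system over a grid. Parameters and unknowns will be called *symbols*, and relations and equations *constraints*.

**Lemma 4.** *In Lemma 3 one may assume that all symbols and constraints are placed in the cells of a rectangular grid, with the constant $1$ belonging to every cell, so that:*

1. *each cell holds boundedly many symbols and constraints;*
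2. *the symbols of a constraint lie in its cell or in cells sharing a side with it;*
3. *every nonzero coefficient of an unknown $z$ is $\pm\xi$ with $\xi$ in the cell of $z$, and both $+1$ and $-1$ occur among the coefficients of $z$.*

*Proof.* Use one grid row for each constraint (we may assume there are at least two) and one grid column for each symbol other than $1$. Put a copy of each symbol in every cell of its column, and in every cell of the rows of the constraints involving it. These cells form a connected set. Place each constraint in the first cell of its row, written in the copies located there.

For each ordered pair $(c,c')$ of cells sharing a side and holding copies of the same symbol, place $\xi_c\cdot1=\xi_{c'}$ or $z_c-z_{c'}=0$ in $c$, as appropriate. Impose each complementary pair on one copy of each of its members. Good assignments are preserved. Properties 1–3 follow from the construction, since every copy has a neighboring copy. □

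A *circuit* of a family of vectors is a nonzero linear dependency of minimal support. Suppose a subset $W$ of the index set is given, together with disjoint pairs in $W$. A *complementary dependency* is then a nonzero nonnegative linear dependency whose support lies in $W$ and contains none of these pairs.

**Proposition 1.** *From $\Phi$ one can compute in polynomial time a set $U$, nonempty sets $\rho(e)$ of coordinates for $e\in U$, disjoint subsets $B,W\subseteq U$, disjoint pairs in $W$, and a family $\mathcal X\subseteq\{+,-,0\}^U$, with the following properties.*

*(a) The sets $\rho(e)$, $e\in B$, are pairwise disjoint. Each $X\in\mathcal X$ has at least two nonzero entries. The families $(\rho(e))_{e\in U}$ and $(\operatorname{supp}X)_{X\in\mathcal X}$ have bounded set sizes and bounded degrees.*

*(b) If $\Phi$ is true, there are rational vectors $v_e$ with supports $\rho(e)$, such that each $X\in\mathcal X$ is the sign vector of a circuit and there is no complementary dependency.*

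*(c) Suppose there are vectors $\tilde v_e$ in some real vector space, such that those indexed by $B$ are linearly independent, each $X\in\mathcal X$ is the sign vector of a linear dependency, and there is no complementary dependency. Then $\Phi$ is true.*

The proof uses von Staudt's encoding of arithmetic by dependencies, as in [10, 12], in the coordinates of gain graphs [22].

*Proof.* Take the system of Lemma 4. Introduce one coordinate for each equation, located in its cell, and three extra coordinates in every cell. Let $N(c)$ be the set of coordinates in $c$ and in the at most eight surrounding cells. The set $U$ indexes the following vectors, which depend on the parameters, and $\rho$ records their supports:

- the unit vectors $u_r$, which form $B$;
- the *arcs* $[r,s,\xi]=u_r-\xi u_s$, for every cell $c$, parameter $\xi$ in $c$, and distinct $r,s\in N(c)$;
- the coefficient columns $v_z$ of the unknowns, which form $W$ and inherit the complementary pairs;
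- for each relation $\xi+\xi'=\xi''$, the *sum vector* $u_r-\xi u_s-\xi'u_t$, where $r,s,t$ are the extra coordinates of the relation's cell.

Consider the following sets of vectors.

(X1) Each vector outside $B$, together with the $u_r$ for $r$ in its support.

(X2) $\{[r,s,\xi],[s,t,1],[r,t,\xi]\}$ and $\{[r,s,1],[s,t,\xi],[r,t,\xi]\}$, for $\xi$ in a cell $c$ and distinct $r,s,t\in N(c)$.

(X3) $\{[r,s,\xi],[s,t,\xi'],[r,t,\xi'']\}$ for each relation $\xi\xi'=\xi''$, where $r,s,t$ are the extra coordinates of its cell.

(X4) For each column or sum vector $v$, and each pair $(r,s)$ at which its entries are $(1,-\xi)$ or $(-1,\xi)$: the vector $v$, the arc $[r,s,\xi]$, and all $u_t$ with $t\in\operatorname{supp}v\setminus\{r,s\}$.

(X5) For each relation $\xi+\xi'=\xi''$: its sum vector and the arcs $[t,s,1]$ and $[r,s,\xi'']$.

All these arcs exist by Lemma 4. For every positive assignment satisfying the relations, each listed set supports a circuit, with signs that do not depend on the assignment. For (X1) and (X4) this is immediate. For the others it follows from the identities
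$$[r,s,\xi]+\xi\,[s,t,\xi']-[r,t,\xi'']=(\xi''-\xi\xi')\,u_t,$$
$$(u_r-\xi u_s-\xi'u_t)+\xi'\,[t,s,1]-[r,s,\xi'']=(\xi''-\xi-\xi')\,u_s.$$
Let $\mathcal X$ contain one sign vector for each of these circuits. Property (a) holds because each cell contributes boundedly many objects, all supported near it. A rational good assignment gives (b).

To prove (c), let $\tilde u_r$ denote the independent vectors indexed by $B$. By (X1), every $\tilde v_e$ is a combination of the $\tilde u_r$ with the intended sign pattern. In particular, the vector indexed by $[r,s,\xi]$ is a positive multiple of $\tilde u_r-g(r,s,\xi)\tilde u_s$ for some *gain* $g(r,s,\xi)>0$. Three arcs on $(r,s)$, $(s,t)$ and $(r,t)$ are dependent only if the third gain is the product of the first two.

Write $g(r,s)=g(r,s,1)$. By (X2), $g(r,s)g(s,t)=g(r,t)$ for distinct $r,s,t\in N(c)$, and consequently $g(r,s)g(s,r)=1$. Select a coordinate $r_c$ in each cell $c$. The product of the gains $g(r_c,r_{c'})$ around any square of four cells is $1$, and these squares generate all cycles of the grid. We can therefore rescale the $\tilde u_r$ by positive factors so that $g(r_c,r_{c'})=1$ for cells sharing a side, and $g(r_c,r)=1$ for all other $r$ in $c$. These pairs form a connected graph on each $N(c)$. Hence all gains $g(r,s)$ now equal $1$.

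By (X2) again, $g(r,s,\xi)$ does not change when $r$ or $s$ is replaced by a third coordinate of $N(c)$. It thus depends only on $\xi$, and we take it as the value of $\xi$. By (X3), the product relations hold.

The dependencies (X4) fix the ratio of the entries at $r$ and $s$. In a sum vector, they compare both negative entries with the entry $1$. In a column, they compare every entry with an entry $\pm1$ of opposite sign, and in particular the entries $+1$ and $-1$ with each other. So all these vectors are positive multiples of the intended ones. Now (X5) gives the sum relations. As there is no complementary dependency, the assignment is good, and $\Phi$ is true. □

### 3.2 IIS-hypergraph recognition

We can now prove the main result.

**Theorem 2.** *There is a polynomial-time algorithm that maps each instance $\Phi$ of ∃∀-LIN to a clutter $H$ with bounded edge sizes and degrees, such that:*

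*i. if $\Phi$ is true, then $H$ is an IIS-hypergraph over $\mathbb Q$;*

*ii. if $\Phi$ is false, then $H$ is not an IIS-hypergraph over $\mathbb R$.*

*Conversely, IIS-hypergraph Recognition over $\mathbb R$ or $\mathbb A$ reduces to ∃∀-LIN. Over these two fields the problems are therefore polynomial-time equivalent.*

The construction uses every vector with both signs, as in the Lawrence construction [4]. This makes a linear dependency produce an infeasible subsystem whatever the right-hand sides are.

*Proof.* **Construction.** Take the data of Proposition 1. Let $J$ consist of all quadruples $(e,\ell,\sigma,i)$, where

- $e\in U$;
- the *label* $\ell$ is either $0$ or some $X\in\mathcal X$ with $X_e\ne0$;
- $\sigma\in\{+,-\}$ is the *sign*, and $i\in\{1,2\}$.

Such a node is said to lie *over* $e$. Its *twin* is the node that differs from it only in $i$.

In the graph $\Gamma$, nodes over the same element are never adjacent. For $e\ne e'$, the nodes $(e,\ell,\sigma,i)$ and $(e',\ell',\sigma',i')$ are adjacent in exactly the following cases:

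(Γ1) $\rho(e)\cap\rho(e')\ne\emptyset$ and $\ell\ne\ell'$;

(Γ2) $\rho(e)\cap\rho(e')\ne\emptyset$, $\ell=\ell'=0$, and either $\sigma\ne\sigma'$ or $\{e,e'\}\not\subseteq W$;

(Γ3) $\ell=\ell'=0$ and $\{e,e'\}$ is a complementary pair.

Let $\mathcal E$ consist of two types of stable sets:

(E1) the pairs of nodes of opposite sign over the same element;

(E2) the sets $\{(e,X,\tau X_e,i_e)\mid e\in\operatorname{supp}X\}$, for $X\in\mathcal X$, $\tau\in\{+,-\}$ and arbitrary $i_e\in\{1,2\}$.

Put $H=H(\Gamma,\mathcal E)$. By Proposition 1(a), $\Gamma$ has bounded degrees, and $\mathcal E$ has bounded set sizes and degrees. Hence $H$ has bounded edge sizes and degrees, and it can be computed in polynomial time.

**Proof of i.** Take the vectors of Proposition 1(b), and assign to $(e,\ell,\sigma,i)$ the inequality
$$\sigma v_e\,x\le-1. \tag{2}$$
By Theorem 1, the IISs of this system are the supports of the nonnegative circuits of its rows. They include all members of $\mathcal E$. By Lemma 2, it suffices to show that every stable IIS $C$ belongs to $\mathcal E$.

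If two nodes of $C$ lie over the same element, their rows are dependent, so $C$ is of type (E1). Otherwise, join two nodes of $C$ when the supports of their vectors meet. This graph is connected, since $C$ supports a circuit, and it has at least two nodes. By (Γ1), all nodes of $C$ have the same label.

If this label is $X\in\mathcal X$, then $C$ yields a dependency supported in $\operatorname{supp}X$. Its sign vector must be $\pm X$, so $C$ is of type (E2). If the label is $0$, then by (Γ2) all nodes of $C$ have the same sign and lie over $W$. By (Γ3), they yield a complementary dependency, which is impossible.

**Proof of ii.** Suppose that $H$ is the IIS-hypergraph of some real system. We show that $\Phi$ is true.

Fix $j=(e,\ell,\sigma,i)$, with twin $j'$. We claim that the certificates of all IISs $\hat E$ with $j\in E\in\mathcal E$ are proportional on $\hat\jmath$.

First let $k_1,k_2$ be distinct nodes of sign $-\sigma$ over $e$. The set $\{j,j',k_1,k_2\}$ is stable and contains exactly four members of $\mathcal E$. Lemma 1, applied to the four blocks, proves the claim for the sets of type (E1).

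Next let $E\ni j$ be of type (E2), and put $k=(e,\ell,-\sigma,1)$. The set $E\cup\{j',k\}$ is stable, because all its nodes have the same nonzero label. The members of $\mathcal E$ that it contains are exactly
$$E,\qquad (E\setminus\{j\})\cup\{j'\},\qquad\{j,k\},\qquad\{j',k\}.$$
Apply Lemma 1 with $C_1$ and $C_2$ the blocks of $j$ and $j'$, with $D_1=\widehat{E\setminus\{j\}}$, and with $D_2=\hat k$. This compares $E$ with the set $\{j,k\}$ of type (E1), and the claim follows.

Add up the inequalities of $\hat\jmath$ with these common positive multipliers, and call the result $\tilde a^jx\le\tilde b_j$. We have $\tilde a^j\ne0$, because $\hat\jmath$ is a proper subset of an IIS. By the claim, every $E\in\mathcal E$ is the support of a certificate of the new system.

By (E1), after positive rescaling there are vectors $\tilde v_e$ such that $\tilde a^j=\sigma\tilde v_e$ for all $j=(e,\ell,\sigma,i)$. Moreover, if $\beta_e^\pm$ denotes the right-hand side belonging to $(e,0,\pm,1)$, then
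$$\beta_e^++\beta_e^-<0. \tag{3}$$
By (E2), each $X\in\mathcal X$ is the sign vector of a dependency of the $\tilde v_e$.

It remains to check the other two hypotheses of Proposition 1(c). Suppose that $\sum_e\lambda_e\tilde v_e=0$ is a nonzero dependency that is either supported in $B$ or complementary. Consider
$$Q^\pm=\{(e,0,\pm\operatorname{sign}\lambda_e,1)\mid\lambda_e\ne0\}.$$
Both sets are stable. In the first case this is because the supports are disjoint and $B\cap W=\emptyset$. In the second case, all nodes of either set have the same sign and lie over $W$, and no complementary pair occurs.

Neither set contains a member of $\mathcal E$. So $\widehat{Q^+}$ and $\widehat{Q^-}$ contain no edge of $H$, and each is feasible. Hence the combined inequalities indexed by $Q^+$ are feasible, and so are those indexed by $Q^-$. In each of these two systems, the weights $|\lambda_e|$ cancel the left-hand sides, so the weighted sum of the right-hand sides is nonnegative. Adding the two sums gives
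$$\sum_e|\lambda_e|\,(\beta_e^++\beta_e^-)\ge0,$$
contrary to (3). Thus Proposition 1(c) applies, and $\Phi$ is true.

**The converse reduction.** Reject a hypergraph on $m$ nodes if it is not a clutter, has no edge, or has an empty edge. Certificates depend on $A$ only through its column space, so $m$ variables suffice for a realization. Consider the sentence stating that there exist $A\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$, and a certificate supported in each edge, such that for all $y\in\mathbb R^m$,
$$(y\ge0\ \wedge\ yA=0\ \wedge\ yb<0)\ \Longrightarrow\ \bigvee_{E\text{ an edge}}\ \bigwedge_{i\in E}y_i>0. \tag{4}$$
It says that the infeasible subsystems are exactly those containing an edge, and it is linear in $y$. Its truth value is the same over $\mathbb A$ and $\mathbb R$, as both fields are real closed. □

The Steinitz problem over $\mathbb R$, or equivalently over $\mathbb A$, belongs to $\exists\mathbb R$ (see [5, 18]). We obtain the following answer to the question in [2].

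**Corollary 1.** *Over each of $\mathbb Q$, $\mathbb A$ and $\mathbb R$, IIS-hypergraph Recognition is $\Sigma_2^p$-hard, even for bounded edge sizes and degrees. It is not in NP unless NP = coNP. It does not reduce to the Steinitz problem over $\mathbb A$ or $\mathbb R$ unless $\Sigma_2^p\subseteq\exists\mathbb R$.*

### 3.3 Vertex-facet incidences of polyhedra

Joswig, Kaibel, Pfetsch and Ziegler [8] studied what the vertex-facet incidences of a possibly unbounded polyhedron reveal about it. Theorem 2 also determines how hard it is to recognize such incidences.

**Corollary 2.** *Deciding whether a 0/1-matrix is the vertex-facet incidence matrix of a real pointed polyhedron, bounded or not, is polynomial-time equivalent to ∃∀-LIN.*

*Proof.* We use the Claim in the appendix of [2]: a pointed polyhedron that is not a cone is affinely equivalent to an alternative polyhedron whose facets correspond bijectively to the constraints $y_u\ge0$. For an alternative polyhedron with a strictly positive point, this correspondence holds exactly when every such constraint is irredundant.

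For $H$ as in Theorem 2, form the matrix with a row for each node $u$, a column for each edge $E$, and entry $1$ exactly when $u\notin E$. It has more than one column. If it is a vertex-facet incidence matrix, then $H$ is an IIS-hypergraph, so $\Phi$ is true.

Conversely, let $\Phi$ be true, and consider the system (1) built from (2). Every node lies in an edge, so the alternative polyhedron has a strictly positive point. To prove irredundancy, we find for each node a dependency $y$ of the rows that has negative value on the right-hand side and is negative only at that node.

Take any dependency $(y_j)_{j\in J}$ of the rows of (2), and put $y_{(j,k)}=y_j+\mu_{jk}$ with $\mu_{jk}=\mu_{kj}$. This is a dependency of (1), and its value on the right-hand side is $-\sum_jy_j-2M\sum_{\{j,k\}}\mu_{jk}$. Make the following choices, with all unspecified $y_j$ and $\mu_{jk}$ equal to zero.

- For a node $j$ with twin $j'$, take $y_j=-1$, $y_{j'}=1$, and all $\mu$ equal to $1$.
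- For a node $(j,k)$, put weight $1$ on $k$ and on one node of opposite sign over the same element, and take $\mu_{jk}=-\varepsilon$ with $\varepsilon>0$ small.

Both choices have the required properties, which proves hardness.

For the converse reduction, a single column is an incidence matrix exactly when all its entries are $1$. With several columns, reject if two are equal, and otherwise form the hypergraph of their zero sets. Use the reduction in Theorem 2, adding existential variables for a strictly positive point and for witnesses of irredundancy. □

## 4 Feasible Subsystem Polytope

Throughout this section, no single inequality of the infeasible system $\Sigma$ is infeasible by itself. The convex hull $P_{FS}(\Sigma)\subseteq\mathbb R^m$ of the incidence vectors $\chi(F)$ of the feasible subsystems $F$ is then full-dimensional.

Let $r(S)$ be the largest size of a feasible subset of $S$. The *rank inequality* of $S$ is $\sum_{i\in S}y_i\le r(S)$. If it defines a facet, then $S$ has two properties [11]:

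- it is *closed*: $r(S\cup\{j\})>r(S)$ for all $j\notin S$;
- it is *nonseparable*: $r(S)<r(T)+r(S\setminus T)$ for all nonempty $T\subsetneq S$.

### 4.1 Rank facets arising from subsystems in general position

The following criterion refers only to $S$, and not to the rest of $\Sigma$.

**Theorem 3.** *Let $S$ be a subsystem with $s$ inequalities. Suppose that $A_S$ has rank $d\ge2$ and that any $d$ of its rows are linearly independent. Then $r(S)\ge(s+d-1)/2$. If equality holds, then $S$ is closed and its rank inequality defines a facet of $P_{FS}(\Sigma)$.*

The lower bound refines the argument with two opposite directions behind the factor-2 approximation of MAX FS [1]. Equality forces every hyperplane spanned by rows to halve the remaining rows, as in Gale duals of even-dimensional neighborly polytopes (see [14]).

*Proof.* For each $Z\subseteq S$ of size $d-1$, choose $w_Z$ with $A_Zw_Z=0$ and $A_Sw_Z\ne0$. Then $a^iw_Z\ne0$ for all $i\in S\setminus Z$. Put
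$$F_Z^\pm=\{i\in S\mid\pm a^iw_Z\le0\}.$$
These sets are feasible: solve $A_Zx=b_Z$ and move far in direction $\pm w_Z$. Furthermore,
$$\chi(F_Z^+)+\chi(F_Z^-)=\chi(S)+\chi(Z). \tag{5}$$
Summing the coordinates gives $2r(S)\ge s+d-1$.

Assume equality. Then all sets $F_Z^\pm$ have size $r(S)$. Since $1\le d-1\le s-1$, differences of the vectors (5) give all differences of unit vectors in $\mathbb R^S$. The vectors (5) themselves have nonzero coordinate sum. Hence the $\chi(F_Z^\pm)$ span $\mathbb R^S$.

Let $j\notin S$. We show that some $F_Z^\pm\cup\{j\}$ is feasible. If $a^j=0$, inequality $j$ always holds. If $a^j$ lies outside the row space of $A_S$, we can satisfy it by moving in the kernel of $A_S$. Otherwise, express $a^j\ne0$ in a basis of $d$ rows of $A_S$, and obtain $Z$ by omitting a basis row with nonzero coefficient. Then $a^jw_Z\ne0$, so moving far in one of the directions $\pm w_Z$ also satisfies inequality $j$.

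Thus $S$ is closed. We have also found $m$ linearly independent incidence vectors satisfying the rank inequality with equality, so it defines a facet. □

### 4.2 Generalized antiwebs and other rank facets

For $2\le q\le t\le s$, the generalized antiweb $\mathcal{AW}(s,t,q)$ consists of the $q$-subsets of the intervals of $t$ consecutive elements in a cyclically ordered $s$-set. By [2, Proposition 3], it is an IIS-hypergraph only if $q=t\in\{s,s-2\}$. The proof given there shows that, for $t=s-2$, the alternative polyhedron is an $s$-gon whose edges correspond to the sign constraints. In this case [2, Theorem 8] gives a facet if and only if $t\ne2$ and the subsystem is closed. We can drop the last condition.

**Corollary 3.** *Suppose that the IISs contained in $S$ form a generalized antiweb $\mathcal{AW}(|S|,t,q)$ on $S$. Then the rank inequality of $S$ defines a facet of $P_{FS}(\Sigma)$ if and only if $(|S|,t,q)\ne(4,2,2)$.*

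*Proof.* Let $s=|S|$. If $t=s$, then $S$ is an IIS and gives a facet by [15] and [2, Theorem 7]. For $s\ge3$ this is also the case $d=s-1$ of Theorem 3.

Let $t=s-2$, so that $r(S)=s-2$. For $s=4$, the rank inequality is the sum of two IIS-inequalities, so assume $s\ge5$. The polygon has a strictly positive point. Hence the space $\{y\mid yA_S=0\}$ has dimension $3$, and $d=s-3\ge2$.

A dependency among $d$ rows would be a nonzero vector in this space with three zero coordinates. Three edge lines of the polygon would then be concurrent or parallel, which convexity excludes. Since $(s+d-1)/2=s-2$, Theorem 3 applies. □

Antiwebs give only the right-hand sides $s-1$ and $s-2$, and [2, Section 5] asks for further rank facets. Theorem 3 supplies every value that can occur.

**Corollary 4.** *Let $s\ge3$ and $r$ be integers. An inequality $\sum_{i\in S}y_i\le r$ with $|S|=s$ defines a facet of some feasible subsystem polytope if and only if $s/2<r<s$.*

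*Proof.* Suppose $s/2<r<s$, and put $d=2r-s+1$, so that $2\le d<s$. Consider the inequalities
$$(-1)^if(i)\ge1,\qquad i=1,\dots,s,$$
in the coefficients of a polynomial $f$ of degree less than $d$. Any $d$ rows are independent, by Vandermonde's determinant.

Let $i_1<\dots<i_k$ be satisfied inequalities. Each odd gap between consecutive indices contains a root of $f$, so there are at most $d-1$ odd gaps. All other gaps have length at least $2$. Thus $s-1\ge2(k-1)-(d-1)$, which gives $k\le r$. By Theorem 3, these inequalities yield the required facet in every system containing them.

Conversely, a facet has $r=r(S)<s$, and $S$ is nonseparable. In particular, $A_S$ has no zero row. Partition $S$ into classes $S_1,\dots,S_k$ of proportional rows. If $k=1$, the feasible subsets of $S$ are the stable sets of a bipartite graph. The rank inequality would define a facet of its stable set polytope, but such facets involve at most two variables. So $k\ge2$.

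Choose a direction orthogonal to the rows of $S_i$ and to no other row of $S$. Start at a point satisfying $r(S_i)$ inequalities of $S_i$, and move far in this direction or its opposite. This shows that $r\ge r(S_i)+(s-|S_i|)/2$. If $r\le s/2$, summing over $i$ gives
$$\sum_i r(S_i)\le s/2+k(r-s/2)\le r,$$
so $S$ is separable, a contradiction. □

## 5 Concluding Remarks

The Steinitz problem is given all faces of the object to be realized. IIS-hypergraph Recognition is given only the vertices of a possibly unbounded polyhedron, and must also exclude further vertices. Theorem 2 shows that this requirement can express an arbitrary block of linear universal quantifiers.

Several questions remain. We have not optimized the bound on the edge sizes: is recognition already $\Sigma_2^p$-hard when all edges have at most three nodes? Over $\mathbb Q$ we have proved only a lower bound. Corollary 2 does not cover the variant in which the polyhedron must be bounded. Finally, how hard is it to separate the inequalities of Theorem 3 with $r(S)\le|S|-2$?

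## Appendix

*Proof of Lemma 3.* We first confine the variables to boxes. Doing so with constants generated by repeated squaring is a known technique; see [19] for the full real hierarchy. Here we must also preserve linearity in $y$.

**Step 1: Two bounds.** Write $\neg\varphi$ as an $\wedge,\vee$-combination of weak atoms $L\ge0$ and strict atoms $L>0$. Multiply each term $f_0(x)$ by a new variable $y_0$, and add the conjunct $y_0>0$. The resulting formula $\psi(x,y)$ has atoms that are homogeneous and linear in $y\in\mathbb R^{p+1}$. The sentence $\Phi$ is true exactly when $\psi(x,\cdot)$ is unsatisfiable for some $x$.

Define a continuous function $F(x,y,R)$ by replacing each weak atom with $L+1$, each strict atom with $L-R$, $\wedge$ with $\min$, and $\vee$ with $\max$. Let $\theta(R,T)$ be the statement
$$\exists x\in(-R,R)^n\ \ \forall y\in[-T,T]^{p+1}:\quad F(x,y,R)<0.$$

Suppose $\Phi$ is true, with witness $x$. Call a set of atoms *sufficient* if their truth forces $\psi$ by its Boolean structure. The atoms of a sufficient set have no common solution $y$. By Motzkin's transposition theorem [13], some nonnegative combination $\sum\lambda_iL_i$ of them vanishes identically, with total weight $1$ on the strict atoms. Fix one such combination for each sufficient set.

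Let $R$ exceed $\|x\|_\infty$ and all the sums $\sum\lambda_i$. If $F(x,y,R)\ge0$, the atoms whose replacements are nonnegative form a sufficient set. This gives $0=\sum\lambda_iL_i\ge R-\sum\lambda_i>0$, which is absurd. So $\theta(R,T)$ holds for all large $R$ and all $T>0$.

Suppose $\Phi$ is false, and fix $R>0$. For each $x$ there is a $y$ satisfying $\psi$. After scaling $y$ we have $F(x,y,R)>0$, and this persists in a neighborhood of $x$. Finitely many such neighborhoods cover $[-R,R]^n$. So $\theta(R,T)$ fails for all large $T$.

**Step 2: Explicit bounds.** We use effective quantifier elimination [3, Theorem 14.16] in the following form. Consider a formula with two quantifier blocks, two free variables and $k$ variables in all, whose integer polynomials have degree at most $\delta\ge2$ and coefficient bit size at most $\tau$. It is equivalent to a quantifier-free formula whose integer polynomials have degree $\delta^{O(k^2)}$ and coefficient bit size $\tau\delta^{O(k^2)}$.

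The condition $F<0$ is a Boolean combination of polynomial inequalities, so this applies to $\theta$. We can therefore compute an integer $h\ge1$, polynomially bounded in the length of $\Phi$, such that with $D=2^h$ the truth of $\theta$ is determined by the signs of integer polynomials $G(R,T)$ of degree at most $D$ and with coefficients at most $2^D$ in absolute value. These polynomials need not be computed. Put
$$R_*=2^{4D},\qquad T_*=R_*^{4D}.$$

Write $G=\sum_jG_j(R)T^j$. By Cauchy's root bound, each nonzero $G_j$ has constant sign on $[R_*,\infty)$. Its value at $R_*$ is a nonzero integer of absolute value at most $R_*^{D+1}$. By Cauchy's bound again, $G(R_*,T_*)$ has the sign of the leading coefficient $G_j(R_*)$. This is the sign that $G$ takes for any $R\ge R_*$ once $T$ is large enough.

By Step 1, $\theta(R_*,T_*)$ is thus equivalent to $\Phi$. Since $y$ ranges over a compact box, the witnesses $x$ of $\theta(R_*,T_*)$ form an open set. If one exists, a rational one exists.

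**Step 3: The complementarity system.** Generate $R_*$ and $T_*$ as parameters from $2=1+1$ by $2h+4$ squarings. Introduce parameters $x_k',x_k''$ with $x_k'+x_k''=R_*$. Then $x_k=x_k'-x_k''$ ranges over $(-R_*,R_*)$.

Each subexpression of a coefficient $f_i(x)$ is a difference of two positive quantities obtained from these by sums and products. Indeed, start from $0=1-1$ and $1=2-1$, and expand sums, differences and products of differences. Introduce parameters and relations for all these quantities. The admissible assignments then correspond to the points $x\in(-R_*,R_*)^n$, and they are rational when $x$ is.

Introduce unknowns $z_0,y_i',y_i''$ with equations $y_i'+y_i''-z_0=0$, and let $y_i$ stand for $T_*(y_i'-y_i'')$. Homogenize $F$ by using $L+z_0$ and $L-R_*z_0$. The resulting function is computed from these unknowns by polynomially many steps of the forms
$$w=\xi w',\qquad w=w'\pm w'',\qquad w=\max\{w',0\},$$
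where $\xi$ is a parameter and the operands of a step are distinct. For maxima and minima, use
$$\max\{w,w'\}=w+\max\{w'-w,0\},\qquad\min\{w,w'\}=w-\max\{w-w',0\}.$$

Represent each computed value as $w=w^+-w^-$, with a new complementary pair $(w^+,w^-)$. Every step becomes a homogeneous linear equation with at most six terms. The third form becomes $w^+-w^-=(w')^+$, where $(w')^+$ means $w'$ if $w'$ is one of the initial unknowns. Finally, add the equation $w^-=0$ for the output value.

A nonnegative complementary solution is determined by $z_0$ and the $y_i',y_i''$, and it vanishes if $z_0=0$. One with $z_0=1$ exists exactly when $F(x,y,R_*)\ge0$ for some $y\in[-T_*,T_*]^{p+1}$. Hence the good assignments correspond precisely to the witnesses of $\theta(R_*,T_*)$, and Step 2 completes the proof. □
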